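# The Non-Isolated Local Minima of Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best and Ding reduce a non-convex quadratic program to the minimization of a function $f$ of $k$ parameters. The reduction keeps the isolated local minimizers but may lose the others. We ask which are lost, and what shapes they can form. A connected component of the set of local minimizers survives intact under every choice of parameters if and only if it is closed. A simple change of parameters, with the same $k$, makes every local minimizer survive.

Our main result concerns such parameters, a bounded feasible region, and a Hessian with exactly $k$ negative and $p$ positive eigenvalues. The local minimizers of $f$ with a given value form a set $Z\setminus Z_0$. Here $Z_0\subseteq Z\subset \mathrm E^k$ are finite unions of polytopes, $\dim Z\le p$, and $Z_0$ avoids the interior of $Z$. Conversely, every such set occurs for a problem in $k+p+1$ variables. The converse is proved by folding $\mathrm E^k$.

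**Key words:** Non-convex quadratic program, parametric quadratic programming, non-isolated local minimizer, inertia, piecewise isometry.

## 1. Introduction

The subject of this paper is the problem

$$\text{QP}\qquad \min\{\varphi(x)=c'x+\tfrac12x'Cx+x'DQ'x \mid x\in R\},\qquad R=\{x\in \mathrm E^n\mid Ax\le b\},$$

in which $C$ is symmetric positive semi-definite and $D,Q$ have $k$ columns. We call $(C,D,Q)$ a *decomposition* of the Hessian $H=C+DQ'+QD'$. Best and Ding (1997) associate with it the convex problems

$$\text{QP}(t)\qquad \min\{c'x+\tfrac12x'Cx+t'Q'x\mid x\in R,\ D'x=t\}$$

and the derived problem

$$\text{NP}\qquad \min\{f(t)\mid t\in \mathrm E^k\},$$

where $f(t)$ is the optimal value of QP($t$).

Let $X(t)$ be the optimal set of QP($t$). Let $M$ be the set of local minimizers of QP, and $N$ the set of local minimizers of NP at which $f$ is finite. By convexity, each $x\in M$ belongs to $X(D'x)$. We say that $x$ is *found* if $D'x\in N$, and *missed* otherwise.

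Best and Ding prove that $X(t)\subseteq M$ for $t\in N$, and that isolated local minimizers are always found. They also exhibit non-isolated ones that are missed. Our question is what lies in this gap: which non-isolated local minimizers are missed, and what can they look like?

The answer to the second part depends only on the inertia of $H$. In the sense of Theorem 3.1, the number of negative eigenvalues is the dimension of the space in which the minimizers lie. The number of positive eigenvalues bounds their own dimension. For compact unions of polytopes there is no other restriction.

Local optimality in QP was characterized by Majthay (1971) and Contesse (1980). The polyhedral structure of solution sets is treated by Lee *et al.* (2005) and Phu (2007), and isolated minimizers by Cui *et al.* (2020). The quadratic forms of Motzkin and Straus (1965) have arbitrary clique complexes as solution sets, but give no control of the inertia. Pardalos and Vavasis (1991) obtain many isolated minimizers with one negative eigenvalue by placing them on a parabola. Our construction reduces to that device when $p=0$. A polynomial algorithm for finding one local minimizer when there is one negative eigenvalue appears in arXiv:2612.28880 (2026). We know of no earlier classification of solution sets by inertia.

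Section 2 determines the missed minimizers. Section 3 proves the classification. Section 4 describes all local minimizers when $k=1$.

## 2. The Local Minimizers that NP Misses

We first show that the loss can be severe.

**EXAMPLE 2.1.** Suppose that $g(t)=\min\{a'y\mid By\ge e_0+te_1\}$ is finite on $[0,1]$. Let $\epsilon>0$ be smaller than every jump in its slope. In the variables $(t,y,w)$, consider

$$\min\{a'y-(e_0+te_1)'w-\epsilon t\mid 0\le t\le1,\ By\ge e_0+te_1,\ B'w=a,\ w\ge0\}.$$

Take $C=0$ and use $t$ as the parameter. Linear programming duality gives $f(t)=-\epsilon t$, so $N=\{1\}$.

Now let $t^*\in(0,1)$ be a kink of $g$, with slopes $\alpha<\beta$. Choose primal and dual optimal solutions $y^*,w^*$ at $t^*$ with $e_1'w^*=\alpha$. By weak duality, every feasible point satisfies

$$\varphi(t,y,w)\ge\big[g(t)-g(t^*)-(e_1'w+\epsilon)(t-t^*)\big]-\epsilon t^*.$$

For $w$ near $w^*$ we have $e_1'w+\epsilon\in[\alpha,\beta]$, and the bracket is non-negative. Hence $(t^*,y^*,w^*)$ is a missed local minimizer with value $-\epsilon t^*$. The number of kinks can be exponential in the number of constraints (Murty, 1980). Thus exponentially many locally optimal values can be hidden behind a linear $f$.

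We shall use three standard facts:

- A quadratic program that is feasible and bounded below attains its minimum.
- By the optimality conditions, the graph of $X$ is a finite union of polyhedra.
- The solution set of a consistent linear system is Lipschitz in its right-hand side (Hoffman, 1952).

The following lemma is also essentially known.

**LEMMA 2.1.** *The set $M$ is a finite union of relatively open polyhedra $Y$. On each of them $\varphi$ is constant, and $(x-y)'H(x-y)=0$ for $x,y\in Y$.*

*Proof.* For a face $F$ of $R$ and a face $G$ of its normal cone, put
$$Y=\{x\in\operatorname{ri}F\mid-\nabla\varphi(x)\in\operatorname{ri}G\}.$$
These sets cover the stationary points, and the critical cone is constant on each. By the Majthay–Contesse theorem, a stationary point is a local minimizer exactly when $u'Hu\ge0$ on its critical cone. So $M$ is a union of sets $Y$. For $x,y\in Y$, both $\nabla\varphi(x)$ and $\nabla\varphi(y)$ are orthogonal to $x-y$, which gives the remaining assertions. □

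**THEOREM 2.1.** *Let $f(t^*)$ be finite. Then $t^*\in N$ if and only if $X(t^*)\subseteq M$.*

*Proof.* Necessity is Theorem 2.1 of Best and Ding (1997). Suppose that $t^*\notin N$, and take $t^i\to t^*$ with $f(t^i)<f(t^*)$.

Assume first that infinitely many $f(t^i)$ are finite. After passing to a subsequence, all $t^i$ lie in the projection of one polyhedron $G$ contained in the graph of $X$. That projection is closed, so $(t^*,x^*)\in G$ for some $x^*$. Hoffman's theorem gives $x^i\to x^*$ with $(t^i,x^i)\in G$. Hence $x^*\in X(t^*)\setminus M$.

Otherwise we may assume that all $f(t^i)=-\infty$. A feasible QP($t$) is bounded below exactly when $(c+Qt)'u\ge0$ for each generator $u$ of the cone $\{u\mid Au\le0,\ D'u=0,\ Cu=0\}$. Therefore, for some generator $u$ and some $i$,
$$(c+Qt^*)'u=0,\qquad (t^i-t^*)'Q'u<0.$$
Take $x^*\in X(t^*)$ and $y\in R$ with $D'y=t^i$. For $\lambda\ge0$, the point $x^*+\lambda u$ is in $X(t^*)$, and $y-x^*$ is a feasible direction there. The slope of $\varphi$ in this direction is
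$$\nabla\varphi(x^*)'(y-x^*)+\lambda(t^i-t^*)'Q'u,$$
which is negative for large $\lambda$. □

The next theorem shows that isolated minimizers are found because they are closed components.

**THEOREM 2.2.** *Let $E$ be a connected component of $M$. If $E$ is closed, every decomposition of $H$ finds all of $E$. If $E$ is not closed, part of it is missed by some decomposition in which $k$ is the number of negative eigenvalues of $H$.*

*Proof.* Let $E$ be closed, let $x^*\in E$, and put $X=X(D'x^*)$. A feasible point sufficiently near a local minimizer, and with the same value, is itself a local minimizer. Since $X$ is convex, it follows that $X\cap E$ is open in $X$. It is also closed, so $X\subseteq E$, and Theorem 2.1 applies.

If $E$ is not closed, some $Y\subseteq E$ from Lemma 2.1 has a point $\bar x\notin M$ in its closure. Take $x^*\in Y$ and $u=\bar x-x^*$. Then $u'Hu=0$ and $\varphi(\bar x)=\varphi(x^*)$. Extend the span of $u$ to a maximal subspace $V$ on which $H$ is positive semi-definite. The codimension of $V$ is the number of negative eigenvalues of $H$.

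Let the columns of $D$ be an orthonormal basis of $V^\perp$, and put
$$C=(I-DD')H(I-DD'),\qquad Q=HD-\tfrac12DD'HD.$$
This is a decomposition of $H$ for which $\bar x\in X(D'x^*)$. By Theorem 2.1, $x^*$ is missed. □

Call a decomposition *complete* if $Cu=0$ and $D'u=0$ together imply $Hu=0$. Writing a product as a difference of squares turns any decomposition into a complete one with the same $k$:

$$\tilde C=C+\tfrac12(D+Q)(D+Q)',\qquad \tilde D=D-Q,\qquad \tilde Q=-\tfrac14\tilde D. \tag{2.1}$$

Indeed, $H=\tilde C-\frac12\tilde D\tilde D'$.

**THEOREM 2.3.** *A decomposition misses no local minimizer, for every choice of $c$, $A$ and $b$, if and only if it is complete. In that case $x\mapsto D'x$ is a homotopy equivalence from $M$ onto $N$. The same holds for the parts of $M$ and $N$ having any given objective value.*

*Proof.* Suppose the decomposition is complete. The difference $u$ of two points of $X(t)$ satisfies $Cu=0$ and $D'u=0$. Hence $Hu=0$, and then $c'u=0$. So $\varphi$ is invariant under translation along $u$.

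Let $x^*\in M$ and $\bar x=x^*+u\in X(D'x^*)$. There is an $\epsilon\in(0,1)$ such that, whenever $\bar x+w\in R$ and $\|w\|\le1$,
$$\varphi(\bar x+\epsilon w)=\varphi\big(x^*+\epsilon(u+w)\big)\ge\varphi(x^*)=\varphi(\bar x).$$
Since $R$ is a polyhedron, these points $\bar x+\epsilon w$ fill a neighbourhood of $\bar x$ in $R$. Thus $\bar x\in M$, and $x^*$ is found by Theorem 2.1.

We have also shown that, for any $x^*\in X(t)$,
$$X(t)=\{x\in R\mid D'x=t,\ Hx=Hx^*,\ c'x=c'x^*\}. \tag{2.2}$$
The map $t\mapsto(Hx^*,c'x^*)$ is single-valued and its graph is a finite union of polyhedra. It is therefore continuous. By Hoffman's theorem, the least-norm point of $X(t)$ is continuous in $t$. Contracting each convex set $X(t)$, $t\in N$, to that point gives the homotopy equivalences.

If the decomposition is not complete, take $u$ with $Cu=0$, $D'u=0$ and $Hu\ne0$. Then $u'Hu=0$. Choose $w$ with $w'Hu=1$, and add a multiple of $u$ to make $w'Hw=0$. Put $c=0$ and
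$$R=\{\alpha u+\beta w\mid |\alpha|\le1,\ 0\le\beta\le1\}.$$
On $R$ we have $\varphi=\alpha\beta$. Thus $u\in M$, whereas $0\in X(D'u)\setminus M$. So $u$ is missed. □

## 3. The Shape of the Set of Local Minimizers

A *polytopal set* is a finite union of polytopes. All our constructions use the single objective

$$\varphi(t,z,h)=h+\|z\|^2-\|t\|^2,\qquad (t,z,h)\in\mathrm E^k\times\mathrm E^p\times\mathrm E^1. \tag{3.1}$$

Its Hessian has $k$ negative and $p$ positive eigenvalues. The decomposition with $D'x=t$ and $Q=-D$ is complete.

**EXAMPLE 3.1.** Let $Z\subset\mathrm E^2$ be the boundary of an equilateral triangle. For $t\in Z$, let $z(t)$ be the distance to the nearest corner, and put $x(t)=(t,z(t),\|t\|^2-z(t)^2)$. Let $t_1,\dots,t_6$ be the corners and the midpoints of the sides. On the convex hull $R$ of the points $x(t_i)$,
$$\varphi\Big(\sum_i\lambda_ix(t_i)\Big)=\sum_{i<l}\lambda_i\lambda_l\big(\|t_i-t_l\|^2-|z(t_i)-z(t_l)|^2\big).$$
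A coefficient is zero when $t_i$ and $t_l$ are neighbours on $Z$, and positive otherwise. So the minimizers form a closed loop lying over $Z$.

**THEOREM 3.1.** *Let $k\ge1$ and $p\ge0$. For a non-empty set $S\subset\mathrm E^k$, the following are equivalent.*

(a) *There is a QP with bounded feasible region, whose Hessian has exactly $k$ negative and $p$ positive eigenvalues, such that $S=\{t\in N\mid f(t)=\alpha\}$ for some $\alpha$ and some complete decomposition with $k$ parameters.*

(b) *$S=Z\setminus Z_0$, where $Z_0\subseteq Z$ are polytopal sets, $\dim Z\le p$, and $Z_0$ does not meet the interior of $Z$ in $\mathrm E^k$.*

*When* (b) *holds, one can take the objective* (3.1) *and $\alpha=0$, with $D'$ mapping the local minimizers of value $0$ homeomorphically onto $S$. If $Z_0=\emptyset$, one can also arrange that there are no other local minimizers.*

As in Example 3.1, we need a map $z:Z\to\mathrm E^p$ that preserves lengths within the pieces of $Z$ and strictly shortens the chords that leave $Z$.

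Zalgaller (1958) and Krat (2004) constructed length-preserving piecewise linear maps from $p$-dimensional complexes to $\mathrm E^p$; see Minemyer (2015). Their theorems concern distance measured inside the complex, whereas we must control distance in the surrounding space. Our Lemma 3.2 is an analogue, in all dimensions and with self-crossing allowed, of the planar fold-and-cut theorem (Bern *et al.*, 2002). Its proof uses Zalgaller's idea of folding along Voronoi cells, and the coning step of Brehm (1981). Lemma 3.1 supplies the centres of the cells. Protecting lower-dimensional faces, as it does, is a familiar device in mesh generation (Murphy *et al.*, 2001).

**LEMMA 3.1.** *Consider either of the following settings.*

(i) *$\Omega=\mathrm E^k$, and $\mathcal A$ is a finite family of affine subspaces.*

(ii) *$\Omega$ is the unit sphere of $\mathrm E^k$, and $\mathcal A$ is a finite family of non-zero linear subspaces.*

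*For each compact $K\subseteq\Omega$ there is a non-empty finite $V\subset\Omega$ such that, whenever $F\in\mathcal A$ and $t\in F\cap K$, every point of $V$ nearest to $t$ lies in $F$.*

*Proof.* Enlarge $\mathcal A$ so that it contains $\mathrm E^k$ and is closed under non-empty intersections in case (i), and non-zero intersections in case (ii). There is a constant $\kappa$ with the following property for all small $r$. If a point of $\Omega$ is within $r$ of both $F,G\in\mathcal A$, then $F\cap G\in\mathcal A$ and the point is within $\kappa r$ of $F\cap G$.

Take positive numbers $\epsilon_j\le\theta$ with $\epsilon_{j+1}\le\theta\epsilon_j$, where $j\ge0$ in case (i) and $j\ge1$ in case (ii). Define the closed set
$$W=\{s\in\Omega\mid \text{for each }F\in\mathcal A,\ s\in F\text{ or }\operatorname{dist}(s,F)\ge\epsilon_{\dim F}\}.$$
We claim that if $\theta$ is small enough, depending only on $\mathcal A$, then $W\neq\emptyset$ and every point of $W$ nearest to $t\in F\cap\Omega$ lies in $F$. We prove this in case (ii) by induction on $k$. The same argument then deduces case (i) from case (ii).

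Among the $G\in\mathcal A$ with $\operatorname{dist}(t,G)\le2\epsilon_{\dim G}$, choose one of least dimension $j$. Every $L\in\mathcal A$ that does not contain $G$ satisfies
$$\operatorname{dist}(t,L)>\epsilon_{\dim L}+20\epsilon_j. \tag{3.2}$$
If $\dim L<j$, this follows from the choice of $G$ once $\theta\le1/20$. If $\dim L\ge j$ and (3.2) fails, then $t$ is within $21\kappa\epsilon_j$ of $L\cap G$. That subspace has dimension less than $j$, which contradicts the choice of $G$ for small $\theta$.

By (3.2), $F\supseteq G$. Moreover, within distance $20\epsilon_j$ of $t$, membership of $W$ is decided by the subspaces containing $G$. In particular, the point of $G\cap\Omega$ nearest to $t$ belongs to $W$. Thus any point $s$ of $W$ nearest to $t$ has $\|s-t\|\le4\epsilon_j$. If $t\in G$ then $s=t$; this also starts the induction. If $s\in G$ then $s\in F$.

In the remaining case, write $s=a+ru$ and $t=a_1+r_1u_1$. Here $a,a_1\in G$, the vectors $u,u_1$ are unit vectors in the orthogonal complement $G^\perp$, and $r,r_1>0$. We have $\epsilon_j\le r\le6\epsilon_j$. So all points $a+rv$, with $v$ a unit vector in $G^\perp$, lie in $\Omega$ and within $16\epsilon_j$ of $t$.

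Those $v$ for which $a+rv\in W$ form a set $W_1$ of the same kind as $W$, in case (ii). Its subspaces are $(L-a)\cap G^\perp$ for $L\supsetneq G$. Its thresholds are $\epsilon_{j+i}/r$ for $i\ge1$, and they satisfy the same inequalities. The vector $u$ is a point of $W_1$ nearest to $u_1$. By induction $u\in F-a$, and so $s\in F$. This proves the claim.

Each $W\setminus F$ is closed. By compactness there is an $\eta>0$ such that
$$\operatorname{dist}(t,W\setminus F)\ge\operatorname{dist}(t,W)+\eta\qquad(F\in\mathcal A,\ t\in F\cap K).$$
Take for $V$ a finite $\eta/2$-net of a sufficiently large bounded part of $W$. □

A *folding* is a continuous map $\Phi:\mathrm E^k\to\mathrm E^k$ that preserves distances on each of finitely many polyhedra covering $\mathrm E^k$. Foldings are piecewise affine, do not increase distances, and are closed under composition. We regard $\mathrm E^j$ as the span of the first $j$ coordinates.

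**LEMMA 3.2.** *If $Y\subset\mathrm E^k$ is a polytopal set with $\dim Y\le j\le k$, then some folding maps $Y$ into $\mathrm E^j$.*

*Proof. Step 1.* We show by induction on $j$ that finitely many linear subspaces of dimension at most $j$ can be mapped into one such subspace by a positively homogeneous folding. For $j=0$ there is nothing to prove.

Take $V=\{v_1,\dots,v_r\}$ from Lemma 3.1(ii), with $K=\Omega$, and put $e=v_1$. At stage $i$, let $\beta_i(t)=\max_{l\le i}v_l't$, and call $\{t\mid v_l't=\beta_i(t)\}$ the cell of $v_l$. We construct homogeneous foldings $\Phi_i$ such that $e'\Phi_i=\beta_i$ and
$$\Phi_i(t+\lambda v_l)=\Phi_i(t)+\lambda e\qquad(t\text{ in the cell of }v_l,\ \lambda\ge0). \tag{3.3}$$

Let $\Phi_1$ be the identity. At stage $i>1$, each point of the new cell is uniquely $s+\lambda v_i$, with $s$ on its boundary and $\lambda\ge0$. Both $s$ and $\lambda$ are piecewise linear functions of the point. Put
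$$\Phi_i(s+\lambda v_i)=\Phi_{i-1}(s)+\lambda e,$$
and let $\Phi_i=\Phi_{i-1}$ elsewhere. Since $e'\Phi_{i-1}(s)=v_i's$, the new map preserves norms. It therefore preserves distances on each convex cone where it is linear. The old cells only shrink, so both required properties hold.

Each given subspace $F\neq\{0\}$ is covered by its intersections with the final cells of the points $v\in V\cap F$. Let $\pi$ be the projection onto $e^\perp$. By (3.3), $\pi\Phi_r$ is constant along rays parallel to $v$ in such an intersection, and these rays stay in it. So $\pi\Phi_r(F)$ is a finite union of cones of dimension at most $j-1$. Apply the induction hypothesis in $e^\perp$, leaving the $e$-coordinate unchanged.

*Step 2.* Apply Lemma 3.1(i) to $K=Y$ and the affine hulls of the polytopes forming $Y$, obtaining $V$. Let $V_0=\{-\rho,\rho\}^k$. Choose $\rho$ so large that $V$ is interior to the cube, and every point of $Y$ is nearer to $V$ than to $V_0$.

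The folding $\Phi(t)=(|t_1|-\rho,\dots,|t_k|-\rho)$ satisfies, on the Voronoi cell of each site $v\in V_0$,
$$\|\Phi(t)\|=\|t-v\|,\qquad \Phi\big(v+\lambda(t-v)\big)=\lambda\Phi(t)\quad(0\le\lambda\le1). \tag{3.4}$$
Add the points of $V$ as sites, one at a time. The cell of a new site $v$ is a polytope. On its boundary, the current map already satisfies $\|\Phi(t)\|=\|t-v\|$. Redefine $\Phi$ inside the cell from its boundary values, by the second equation of (3.4). As in Step 1, the result is a folding, and (3.4) holds on all cells.

At the end, $Y$ is covered by polytopes of dimension at most $j$, each lying in one cell and containing its site. By (3.4), their images are polytopal sets of dimension at most $j$ that are star-shaped about $0$. They therefore lie in finitely many linear subspaces of dimension at most $j$. Step 1 and an orthogonal transformation finish the proof. □

Call a set *rigid* for a folding $\Phi$ if $\Phi$ preserves all distances in it. We need two properties of rigid sets.

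First, the convex hull of a rigid set is rigid, and $\Phi$ is affine on it. Indeed, let $t=\sum\lambda_is_i$ be a convex combination of its points. Then
$$\sum\lambda_i\|\Phi(s_i)-\Phi(t)\|^2\le\sum\lambda_i\|s_i-t\|^2=\sum\lambda_i\Big\|\Phi(s_i)-\sum\lambda_l\Phi(s_l)\Big\|^2,$$
which forces $\Phi(t)=\sum\lambda_l\Phi(s_l)$.

Second, triangulate a polytopal set so that its simplices are rigid. The non-negative function
$$\delta(s,t)=\|s-t\|^2-\|\Phi(s)-\Phi(t)\|^2$$
is affine in each argument on each simplex. Thus a rigid subset stays rigid when, for each of its points, we add the vertices of the smallest simplex containing that point. In particular, there are finitely many rigid polytopes such that every rigid subset lies in one of them.

**LEMMA 3.3.** *Let $Z\subset\mathrm E^k$ be a triangulated polytopal set of dimension $d$. There is a folding that maps $Z$ into $\mathrm E^d$, and for which every rigid subset of $Z$ lies in a single simplex of the triangulation.*

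*Proof.* Say that a hyperplane *splits* a set if the set has points strictly on both sides of it. For each simplex $\sigma$, choose a maximum $g_\sigma\ge0$ of finitely many affine functions that vanishes exactly on $\sigma$. Let $\mathcal H$ consist of the zero sets of the non-constant differences of all these affine functions.

On a subset of $Z$ that no member of $\mathcal H$ splits, the functions $g_\sigma$ are totally ordered. The least of them vanishes on the whole subset, which therefore lies in one simplex. So it suffices to prevent $\mathcal H$ from splitting rigid sets.

Say that a folding has *order at most $j$* if every rigid convex subset of $\operatorname{conv}Z$ that is split by a member of $\mathcal H$ has dimension at most $j$. The identity has order at most $k$. Suppose $\Phi$ has order at most $j$, where $j\ge1$.

Take finitely many rigid polytopes $\Delta\subseteq\operatorname{conv}Z$ such that every rigid subset of $\operatorname{conv}Z$ lies in one of them. Let $Y$ be the union of the sets $\Phi(\Delta\cap L)$ for which $L\in\mathcal H$ splits $\Delta$. Then $\dim Y\le j-1$. By Lemma 3.2, a folding $\Theta$ maps $Y$ into $\mathrm E^{j-1}$. Taking absolute values, we may assume that the last $k-j+1$ coordinates of $\Theta$ are non-negative everywhere.

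Let $T\subseteq\operatorname{conv}Z$ be convex, rigid for $\Theta\Phi$, and split by $L\in\mathcal H$. It is also rigid for $\Phi$, so it lies in some $\Delta$ split by $L$. The hyperplane $L$ contains a relative interior point of $T$, and at that point the last $k-j+1$ coordinates of $\Theta\Phi$ vanish. They are affine and non-negative on $T$, so they vanish throughout $T$. Hence $\dim T\le j-1$, and $\Theta\Phi$ has order at most $j-1$.

After at most $k$ steps, we have a folding $\Phi$ for which no rigid subset of $Z$ is split. Compose it with a folding that maps $\Phi(Z)$ into $\mathrm E^d$. This creates no new rigid sets. □

*Proof of Theorem 3.1.* **(a) implies (b).** The matrix $H$ is positive semi-definite on $\ker D'+\ker H$, so this subspace has dimension at most $n-k$. Hence $\ker H\subseteq\ker D'$.

Let $U$ be the direction space of a set $Y$ in Lemma 2.1. The form $u'Hu$ vanishes on $U$, so $\dim U-\dim(U\cap\ker H)\le p$. Consequently $\dim D'Y\le p$.

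By Theorem 2.3, $S$ is a finite union of such sets $D'Y$. Its closure $Z$ is therefore polytopal, with $\dim Z\le p$. Since $R$ is bounded and the graph of $X$ is closed, $f=\alpha$ on all of $Z$. It follows that $S$ is open in $Z$ and contains the interior of $Z$. Put $Z_0=Z\setminus S$. This set is compact and is a Boolean combination of polytopes, so it is polytopal.

**(b) implies (a).** Replace $Z$ by the closure of $S$, and $Z_0$ by its intersection with that closure. Now $Z_0$ is empty or has dimension less than $p$.

*The flaps.* Triangulate a cube containing $Z$ in its interior, with $Z$ and $Z_0$ as subcomplexes. After a barycentric subdivision, every simplex with all its vertices in $Z$ lies in $Z$.

Let $\sigma$ be a maximal simplex of $Z_0$. Since $\sigma$ avoids the interior of $Z$, it is a face of a simplex that has a vertex $w\notin Z$. Call $\hat\sigma=\operatorname{conv}(\sigma\cup\{w\})$ the *flap* at $\sigma$. Then $\hat\sigma\cap Z=\sigma$. Let $\hat Z$ be the union of $Z$ and one flap at each $\sigma$. It has dimension at most $p$, and the flaps are among its maximal simplices.

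Apply Lemma 3.3 to $\hat Z$. Write $z:\hat Z\to\mathrm E^p$ for the restricted folding, adding zero coordinates if necessary. Subdivide $\hat Z$ into rigid simplices, which we call *small*. For $t\in Z$ put
$$x(t)=\big(t,\ z(t),\ \|t\|^2-\|z(t)\|^2\big).$$
This map is affine on every rigid convex subset of $Z$.

For $x=(t,z,h)$ and $\bar x=(\bar t,\bar z,\bar h)$, define
$$\psi(x,\bar x)=\tfrac12(h+\bar h)+z'\bar z-t'\bar t=\tfrac12\big[\varphi(x)+\varphi(\bar x)+\|t-\bar t\|^2-\|z-\bar z\|^2\big].$$
The function $\psi$ is affine in each argument, $\psi(x,x)=\varphi(x)$, and
$$\psi\big(x(s),x(t)\big)=\tfrac12\delta(s,t)\ge0\qquad(s,t\in Z). \tag{3.5}$$

*The points of descent.* Let $\tau$ be a small simplex in some $\sigma$, of the same dimension as $\sigma$. These simplices $\tau$ cover $Z_0$. Each is a facet of a small simplex $\hat\tau\subseteq\hat\sigma$. Let $u$ be the barycentre of $\hat\tau$, and $u_0$ its orthogonal projection onto the affine hull of $\sigma$. Let $J$ be the isometry on the affine hull of $\hat\sigma$ that agrees with $z$ on $\hat\tau$.

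For small $\epsilon>0$, put
$$\gamma_\tau=(2\epsilon-\epsilon^2)\|u-u_0\|^2>0,\qquad y_\tau=\big(u,\ J(u+\epsilon(u_0-u)),\ h_\tau\big),$$
where $h_\tau$ is chosen so that $\varphi(y_\tau)=-\gamma_\tau$.

Let $v\in Z$ be a vertex of the small triangulation. As $\epsilon\to0$, $\psi(y_\tau,x(v))$ tends to $\frac12\delta(u,v)$. Fix $\epsilon$ so small that $\psi(y_\tau,x(v))>0$ for all pairs $\tau,v$ with $\delta(u,v)>0$.

Suppose instead that $\delta(u,v)=0$. Since $u$ is relatively interior to the maximal simplex $\hat\sigma$, Lemma 3.3 gives $v\in\hat\sigma\cap Z=\sigma$. Also $\hat\tau\cup\{v\}$ is rigid, so $z(v)=J(v)$. Pythagoras' theorem now gives $\psi(y_\tau,x(v))=0$. By affine interpolation,
$$\psi(y_\tau,x(t))\ \begin{cases}\ge0,&t\in Z,\\ =0,&t\in\tau,\\ >0,&t\in Z\setminus Z_0.\end{cases} \tag{3.6}$$

*The feasible region.* Let $R$ be the convex hull of all the points $x(v)$ and $y_\tau$. Write a local minimizer as a convex combination $x=\sum\lambda_ix_i$ of some of these points, with every $\lambda_i>0$. Both directions $\pm(x_i-x_l)$ are feasible at $x$, so the second-order necessary condition gives
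$$2\psi(x_i,x_l)\le\varphi(x_i)+\varphi(x_l)\quad\text{for all }i,l. \tag{3.7}$$

By (3.6) and (3.7), the $x_i$ cannot include points of both kinds. If all are points $y_\tau$, then (3.7) gives $\varphi(x)<0$. If all are points $x(v)$, then (3.5) and (3.7) show that these vertices $v$ form a rigid set. By Lemma 3.3 they lie in one simplex of the original triangulation of $\hat Z$, so their convex hull lies in $Z$. Hence $x=x(t)$ for some $t\in Z$, and $\varphi(x)=0$.

It remains to decide which points $x(t)$ are local minimizers. If $t\in Z_0$, choose $\tau$ containing $t$. Then
$$\varphi\big((1-\mu)x(t)+\mu y_\tau\big)=-\mu^2\gamma_\tau,$$
so $x(t)\notin M$.

Now let $t\in Z\setminus Z_0$, and let $x=\sum\lambda_ix_i\in R$ be close to $x(t)$. By (3.5) and (3.6), $\psi(x,x(v))\ge0$ for every $v$. By (3.6) and continuity, $\psi(x,y_\tau)>0$ for every $\tau$. Thus $\varphi(x)=\sum\lambda_i\psi(x,x_i)\ge0$, and $x(t)\in M$.

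The local minimizers of value $0$ are therefore exactly the points $x(t)$ with $t\in S$. If $Z_0=\emptyset$ there are no points $y_\tau$, and hence no other local minimizers. Theorem 2.3 transfers these conclusions to NP. □

The set of global minimizers is closed, so Theorems 2.3 and 3.1 have the following consequence.

**THEOREM 3.2.** *Let $k\ge1$ and $p\ge0$. Consider quadratic programs over non-empty polytopes whose Hessians have exactly $k$ negative and $p$ positive eigenvalues. The homotopy types of their sets of global minimizers are exactly those of the non-empty polytopal subsets of $\mathrm E^k$ of dimension at most $p$.*

**REMARK 3.1.** A finite simplicial complex of dimension $p$ embeds linearly in $\mathrm E^{2p+1}$. It is therefore homeomorphic to the entire set of local minimizers of a quadratic program in $3p+2$ variables. In particular, five variables suffice for every graph. With two negative eigenvalues and a complete decomposition in two parameters, the graphs that occur as $N$, up to homeomorphism, are exactly the planar ones.

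## 4. Problems with One Parameter

Let $k=1$, and write $d,q$ for the vectors $D,Q$. By (2.1), we should use the parameter $t=(d-q)'x$ and solve
$$\min\{c'x+\tfrac12x'Cx+\tfrac14((d+q)'x)^2-\tfrac14t^2\mid x\in R,\ (d-q)'x=t\}. \tag{4.1}$$

Whether (4.1) is bounded below does not depend on the feasible value of $t$. If it is unbounded, QP has no local minimizer. Otherwise a parametric method, such as that of Best (1996), divides the feasible values of $t$ into intervals $I_1,\dots,I_\nu$. On $I_i$ it supplies an affine optimal solution $x_i(t)$, and $f$ is quadratic there.

A feasible $t$ belongs to $N$ exactly when, on each side of $t$ having feasible values, the expansion $f(t\pm s)=f(t)+\alpha s+\beta s^2$ has either $\alpha>0$, or $\alpha=0$ and $\beta\ge0$. Theorem 2.3 and (2.2) now give the following result.

**THEOREM 4.1.** *If $R\ne\emptyset$ and* (4.1) *is bounded below, the set of all local minimizers of QP is*
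$$M=\bigcup_{i=1}^{\nu}\{x\in R\mid t=(d-q)'x\in N\cap I_i,\ Hx=Hx_i(t),\ c'x=c'x_i(t)\}.$$
*Its connected components correspond one-to-one to those of $N$, and each is contractible.*

**EXAMPLE 4.1.** In Example 2.3 of Best and Ding (1997),
$$\min\{-\tfrac14x_1-\tfrac12x_2+x_1x_2\mid x_1\ge\tfrac12,\ 0\le x_2\le\tfrac12\},$$
the parameter $t=x_1$ gives $N=\emptyset$. The parameter $t=x_1-x_2$ gives
$$f(t)=\begin{cases}-\frac18,&0\le t\le\frac14,\\[2pt] -\frac18-\frac14(t-\frac14)^2,&\frac14\le t\le\frac34,\\[2pt] -\frac14t,&t\ge\frac34.\end{cases}$$
Thus $N=[0,\frac14)$, and on this interval $X(t)=\{(\frac12,\frac12-t)'\}$. These are precisely the points that were missed. In the notation of Theorem 3.1(b), $Z=[0,\frac14]$ and $Z_0=\{\frac14\}$.

## 5. Conclusions

The parametric reduction can lose only parts of non-closed components of the set of local minimizers. It loses nothing when the decomposition is complete, and a complete decomposition is always available with the same number of parameters. For $k=1$ this yields a procedure that describes every local minimizer.

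For bounded feasible regions, we have determined which sets of parameters can be locally optimal at one objective value, given the numbers of negative and positive eigenvalues. Our construction uses few variables, but we have not bounded its number of constraints. Nor have we determined how non-closed sets at different objective values can be combined in one problem.

## References

1. Bern, M., Demaine, E., Eppstein, D. and Hayes, B. (2002), A disk-packing algorithm for an origami magic trick, in *Origami³*, A K Peters, 17–28.
2. Best, M. J. (1996), An algorithm for the solution of the parametric quadratic programming problem, in *Applied Mathematics and Parallel Computing: Festschrift for Klaus Ritter*, Physica-Verlag, Heidelberg.
3. Best, M. J. and Ding, B. (1997), Global and local quadratic minimization, *Journal of Global Optimization* **10**, 77–90.
4. Brehm, U. (1981), Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$, *Journal of Geometry* **16**, 187–193.
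5. Contesse, L. (1980), Une caractérisation complète des minima locaux en programmation quadratique, *Numerische Mathematik* **34**, 315–332.
6. Cui, Y., Chang, T.-H., Hong, M. and Pang, J.-S. (2020), A study of piecewise linear-quadratic programs, *Journal of Optimization Theory and Applications* **186**, 523–553.
7. Hoffman, A. J. (1952), On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* **49**, 263–265.
8. Krat, S. (2004), *Approximation Problems in Length Geometry*, Ph.D. thesis, Pennsylvania State University.
9. Lee, G. M., Tam, N. N. and Yen, N. D. (2005), *Quadratic Programming and Affine Variational Inequalities: A Qualitative Study*, Springer, New York.
10. Majthay, A. (1971), Optimality conditions for quadratic programming, *Mathematical Programming* **1**, 359–365.
11. Minemyer, B. (2015), Isometric embeddings of polyhedra into Euclidean space, *Journal of Topology and Analysis* **7**, 677–692.
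12. Motzkin, T. S. and Straus, E. G. (1965), Maxima for graphs and a new proof of a theorem of Turán, *Canadian Journal of Mathematics* **17**, 533–540.
13. Murphy, M., Mount, D. M. and Gable, C. W. (2001), A point-placement strategy for conforming Delaunay tetrahedralization, *International Journal of Computational Geometry and Applications* **11**, 669–682.
14. Murty, K. G. (1980), Computational complexity of parametric linear programming, *Mathematical Programming* **19**, 213–219.
15. Pardalos, P. M. and Vavasis, S. A. (1991), Quadratic programming with one negative eigenvalue is NP-hard, *Journal of Global Optimization* **1**, 15–22.
16. Phu, H. X. (2007), Some properties of solution sets to nonconvex quadratic programming problems, *Optimization* **56**, 369–383.
17. Zalgaller, V. A. (1958), Isometric imbedding of polyhedra, *Doklady Akademii Nauk SSSR* **123**, 599–601.
18. *The computational landscape of constrained cubic regularization and quadratic programming* (2026), preprint, arXiv:2612.28880.
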